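\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\rs}{\rho_{\mathrm{sym}}}
\newcommand{\ra}{\rho_{\mathrm{arb}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PSS}{\textsc{Pair Super Stability}}

\title{Sharp Complexity Thresholds for Stable Matching\\ with Multilayer Approval Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In stable matching with multilayer approval preferences, each agent names the agents it approves in each of $\ell$ layers, and a parameter $\alpha\le\ell$ prescribes the degree of stability.
Bentert, Boehmer, Heeger, and Koana introduced eleven stability notions for this model and determined the complexity of the existence problem for many values of $\alpha$ and $\ell$.
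We complete their classification for all fixed $\alpha$ and $\ell$.
In particular, we show that strong stability in two layers is decidable in polynomial time, which answers one of their questions.
When $\ell$ is part of the input and the ratio $\alpha/\ell$ is fixed, we find the exact ratio at which pair super stability turns from NP-complete to polynomial-time solvable.
It is $(\sqrt5-1)/2$ for symmetric approvals and $(\sqrt{33}-1)/6$ for arbitrary approvals.
We also show that all-layers weak stability is NP-hard with two, rather than three, approvals per agent and layer.
\end{abstract}

\section{Introduction}

A matching is stable if no two agents have a reason to leave their partners for each other.
Often one matching has to withstand several preference profiles, for example because the agents apply several criteria or because several scenarios are possible.
Chen, Niedermeier, and Skowron~\cite{CNS} modeled this by $\ell$ \emph{layers} of strict preferences.
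Bentert, Boehmer, Heeger, and Koana~\cite{BBHK} replaced rankings by approvals.
Approvals create ties, so one has to distinguish weak, strong, and super stability~\cite{Irving}.

There are four ways to aggregate over the layers.
\emph{All-layers} stability asks for stability in every layer, and \emph{$\alpha$-global} stability for stability in $\alpha$ layers.
Under \emph{$\alpha$-pair} stability, every pair outside the matching needs $\alpha$ layers, which may depend on the pair, in which it does not block.
Under \emph{$\alpha$-individual} stability, the same member of the pair has to object in all of these layers.
There is no individual version of strong stability, so eleven notions arise.

The main result of Bentert et al.\ is a complexity classification of the eleven existence problems.
It leaves gaps for strong and super stability, most of them for approvals that need not be mutual.
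We close all gaps for fixed $\alpha$ and $\ell$.
For pair super stability, we also locate the border of tractability when the number of layers grows.

\subsection{Related Work}\label{se:related}

We use the following results of Bentert et al.~\cite{BBHK}.
Theorem numbers and open questions are quoted from the arXiv version of their paper.
Each hardness result holds for all fixed values in the stated range and, except for \textsc{Global Strong Stability}, already for symmetric approvals.
\begin{itemize}
\item \textsc{Global Weak Stability} is in P for $\alpha=1$ and NP-hard for $2\le\alpha\le\ell$.
\textsc{Pair/Individual Weak Stability} are in P for $\alpha\le\lceil\ell/2\rceil$ and NP-hard otherwise (Theorems~1 and~2, Proposition~1).
\item \textsc{Global Strong Stability} is NP-hard for $3\le\alpha\le\ell$ (Theorem~3 and the paragraph after it).
For symmetric approvals it is fixed-parameter tractable (FPT) with respect to $\ell$ (Corollary~1).
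\textsc{Pair Strong Stability} is NP-hard for $1\le\alpha<\ell$ (Theorem~4).
\item \textsc{Global Super Stability} is in P (Proposition~4).
\textsc{Pair/Individual Super Stability} are NP-hard for $\alpha\le\ell/2$ (Theorem~5).
For symmetric approvals and $\alpha>\ell/2$, the individual version is in P, and the pair version is FPT with respect to $\ell$ and in P if $\alpha>2\ell/3$ (Theorem~6).
\end{itemize}
They ask whether \textsc{All-Layers Strong Stability} is NP-hard for two layers, and whether their Theorem~6 extends to asymmetric approvals.
We know of no later work that settles either question.

Stability in several strict profiles is also studied by Miyazaki and Okamoto~\cite{MO} and by Gangam et al.~\cite{GMRV}, and Cs\'aji~\cite{Csaji} considers popular matchings with multilayer preferences.
In a single layer, the existence of a strongly stable matching can be decided in polynomial time.
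This is due to Kunysz~\cite{Kunysz}, and Kamiyama~\cite{Kamiyama} gives an algorithm based on linear programming.
Our two-layer algorithm uses a different linear program, the one that describes the core of assignment and matching games~\cite{SS,BKP}.

\subsection{Our Contributions}

Our first result completes the classification.

\begin{theorem}\label{th:fixed}
Fix integers $1\le\alpha\le\ell$ and one of the eleven stability notions.
For arbitrary as well as for symmetric approvals, deciding whether a stable matching exists is in P if the condition in Table~\ref{tab:results} holds, and NP-complete otherwise.
\end{theorem}

\begin{table}[t]
\centering
\caption{The polynomial-time solvable cases for fixed $1\le\alpha\le\ell$. All other cases are NP-complete. All-layers stability is global stability with $\alpha=\ell$. The last column lists the results that complete the column for arbitrary approvals. Everything else is due to Bentert et al.~\cite{BBHK}.}\label{tab:results}
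\medskip
\begin{tabular}{llccl}
\toprule
& & symmetric & arbitrary & completed by\\
\midrule
weak & global & $\alpha=1$ & $\alpha=1$ & \\
 & pair, individual & $\alpha\le\lceil\ell/2\rceil$ & $\alpha\le\lceil\ell/2\rceil$ & \\
\midrule
strong & global & always & $\alpha\le2$ & Corollary~\ref{co:strong}\\
 & pair & $\alpha=\ell$ & $\alpha=\ell\le2$ & Theorem~\ref{th:strong}\\
\midrule
super & global & always & always & \\
 & individual & $\alpha>\ell/2$ & $\alpha>\ell/2$ & Proposition~\ref{pr:individual}\\
 & pair & $\alpha>\ell/2$ & $\alpha>2\ell/3$ & Theorem~\ref{th:pair-fixed}\\
\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{th:fixed} follows by combining the results listed in Section~\ref{se:related} with those in the last column of the table.
It answers both questions above.
Two layers are tractable for all-layers strong stability.
The threshold $\ell/2$ carries over to asymmetric approvals for individual super stability, but it moves to $2\ell/3$ for pair super stability.

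Second, we let $\ell$ be part of the input.
For \PSS{} with $\alpha=c\ell$, the complexity was open for $1/2<c\le2/3$ with symmetric approvals and for $1/2<c<1$ with arbitrary approvals.
Both intervals contain an irrational threshold. Let
\[
\rs:=\frac{\sqrt5-1}{2}\approx0.618
\qquad\text{and}\qquad
\ra:=\frac{\sqrt{33}-1}{6}\approx0.791 .
\]

\begin{theorem}\label{th:threshold}
Fix a rational $c\in(0,1]$ and consider \PSS{} on instances with $n$ agents and $\alpha=c\ell$, where $\ell$ is part of the input.
Let $\rho=\rs$ for symmetric approvals and $\rho=\ra$ for arbitrary approvals.
\begin{enumerate}
\item[(a)] If $c>\rho$, then the problem is in P.
\item[(b)] If $c<\rho$, then the problem is NP-complete and, unless the Exponential Time Hypothesis (ETH) fails, not solvable in $2^{2^{o(\ell)}}n^{O(1)}$ time. Both claims hold even for bipartite approvals.
\end{enumerate}
\end{theorem}

\PSS{} thus has three regimes.
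For arbitrary approvals, it is NP-hard with a constant number of layers if $c\le2/3$.
If $2/3<c<\ra$, it is NP-hard but solvable in $2^{2^{O(\ell)}}n^{O(1)}$ time, and the double exponential is necessary under ETH.
If $c>\ra$, it is in P.
For symmetric approvals, the two borders are $1/2$ and $\rs$.

Third, we strengthen Theorem~1 of Bentert et al.\ for symmetric bipartite approvals.
Their hardness proof for weak stability uses three approvals per agent and layer.
We show that two suffice (Theorem~\ref{th:weak}), whereas the all-layers problem is easy with one.

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$. Indices from $\Z_3$ are taken modulo three.

\paragraph{Preferences and Matchings.}
An instance has a set $A$ of $n$ agents and $\ell$ layers.
In every layer, every agent approves some of the other agents.
Approvals are \emph{symmetric} if they are mutual within each layer.
They are \emph{bipartite} if the union of the approval graphs of all layers is bipartite.
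As in~\cite{BBHK}, this restricts only the approvals, and any two agents may be matched or may block.
A layer without approvals is \emph{empty}.

A matching $M$ is a set of disjoint pairs of agents.
The partner of $a$ is $M(a)$, with $M(a)=\square$ if $a$ is unmatched.
Agent $a$ is \emph{happy} in a layer if it approves $M(a)$ there, and \emph{unhappy} otherwise. Nobody approves $\square$.
In a given layer, $a$ \emph{strictly prefers} $b$ if $a$ approves $b$ and is unhappy.
It \emph{weakly prefers} $b$ if it approves $b$ or is unhappy.

\paragraph{Notions of Stability.}
A pair $\{a,b\}\notin M$ blocks $M$ in a layer
\begin{itemize}
\item under \emph{weak} stability if each of the two agents strictly prefers the other;
\item under \emph{strong} stability if each weakly prefers the other and at least one does so strictly;
\item under \emph{super} stability if each weakly prefers the other.
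\end{itemize}
Let $\alpha\in[\ell]$.
A matching is \emph{$\alpha$-globally} stable if at least $\alpha$ layers have no blocking pair, and \emph{all-layers} stable if no layer has one.
It is \emph{$\alpha$-pair} stable if every pair blocks in at most $\ell-\alpha$ layers.
Thus $\ell$-global, $\ell$-pair, and all-layers stability coincide.
A matching is \emph{$\alpha$-individually} weakly (super) stable if every pair outside it has a member that, in at least $\alpha$ layers, does not strictly (weakly) prefer the other member.
This implies $\alpha$-pair weak (super) stability.
Each decision problem is named after its notion and asks whether a stable matching exists.
All these problems are in NP.

A system of constraints, each on at most two variables with at most two possible values, is an instance of 2-\textsc{Sat}: one clause excludes each forbidden combination of values.
Such systems are therefore solvable in polynomial time.

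\section{Weak Stability}

Suppose that every agent approves at most one agent per layer.
Then two agents that approve each other in a layer block there unless they are partners.
So an all-layers weakly stable matching exists if and only if these pairs form a matching.
One more approval makes the problem hard.

\begin{theorem}\label{th:weak}
Consider symmetric bipartite approvals in which every agent approves at most two agents per layer.
\textsc{All-Layers Weak Stability} is NP-hard for every fixed $\ell\ge2$.
So are \textsc{Global Weak Stability} for fixed $2\le\alpha\le\ell$ and \textsc{Pair/Individual Weak Stability} for fixed $\lceil\ell/2\rceil<\alpha\le\ell$.
\end{theorem}

\begin{proof}
We begin with $\alpha=\ell=2$. All approvals below are mutual.
A \emph{switch} consists of two \emph{terminals} $s,\bar s$ and a \emph{center}, which approves both terminals in both layers.
We use disjoint switches and further agents called \emph{constants}.
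All remaining approvals lie on \emph{chains}.
These are vertex-disjoint paths on terminals and constants whose edges, called \emph{links}, are present alternately in layer one only and in layer two only.
Thus nobody approves more than two agents in a layer.

A \emph{setting} declares one terminal of every switch true.
All other terminals and all constants are false.
A setting is \emph{good} if no chain has three consecutive false agents.
We claim that a good setting exists if and only if an all-layers weakly stable matching exists.

$(\Rightarrow)$
Match every center to its true terminal, and add every link with two false ends.
These links are disjoint because the setting is good.
Every other pair that is approved in some layer contains a center or a true terminal, and this agent is happy in both layers.
Hence the matching is even $2$-individually weakly stable.

$(\Leftarrow)$
Let $M$ be weakly stable in both layers.
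If a center were matched to neither of its terminals, then each terminal would have to be happy in both layers.
This is impossible, since only the center is approved by a terminal in both layers.
Declare the partners of the centers true.
A false agent has at most one link in each layer, and only this link can make it happy there.
So every link with two false ends belongs to $M$.
Two such links cannot be adjacent, and the setting is good.

\medskip
We now reduce from the NP-hard restriction of 3-\textsc{Sat} in which every clause has three literals and every literal occurs exactly twice~\cite{BKS}.
Every variable $x$ gets a switch with terminals $x,\bar x$.
Every clause $z_1\vee z_2\vee z_3$ gets four switches of its own, with terminals $t_j,\bar t_j$ for $j\in[3]$ and $s,\bar s$, and the chains
\[
(t_1,t_2,t_3)\qquad\text{and}\qquad(0,\bar t_2,s).
\]
Here and below, each $0$ is a new constant.
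The agents $\bar t_1,\bar s,\bar t_3$ \emph{represent} the occurrences of $z_1,z_2,z_3$, respectively.
Every literal $z$, with occurrences represented by $r$ and $r'$, gets the chain $(0,r,z,r',0)$.
This chain demands exactly that $r\vee z$ and $r'\vee z$ hold.
Hence a setting is good if and only if, for every clause, it satisfies
\[
t_1\vee t_2\vee t_3,\qquad t_1\to z_1,\qquad t_2\to s,\qquad s\to z_2,\qquad t_3\to z_3 .
\]
Such a setting exists if and only if the formula is satisfiable.
For a bipartition, put all literals and all terminals $t_2,\bar t_2$ on one side and the other terminals on the other side.
Then put every center and every constant opposite to its neighbors.

For the other values of $\alpha$ and $\ell$, we use the paddings of~\cite[Proposition~1 and Theorem~2]{BBHK}, which respect our bound.
For global stability, add $\ell-2$ layers in which the old agents approve nobody.
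Add an agent $g$ that approves a new agent $g'$ in the first two layers and, in each of $\ell-\alpha$ of the new layers, a separate new agent.
A matching that is stable in one of these $\ell-\alpha$ layers is stable in at most $\alpha-1$ layers in total.
So an $\alpha$-globally stable matching is stable in the first two layers.
Conversely, a solution for two layers together with $\{g,g'\}$ is $\alpha$-globally stable.

For pair and individual stability, take $\lceil\ell/2\rceil$ copies of layer one and $\lfloor\ell/2\rfloor$ copies of layer two.
The matching built from a good setting is $\ell$-individually stable.
Conversely, a pair that blocks at all blocks in at least $\lfloor\ell/2\rfloor>\ell-\alpha$ layers.
\end{proof}

\section{Strong Stability}

\paragraph{All-Layers Stability.}
Let $t_i(a,b)=1$ if $a$ approves $b$ in layer $i$, and $t_i(a,b)=0$ otherwise.
Put $w_i(a,b)=t_i(a,b)+t_i(b,a)$.
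For a matching $M$, the \emph{happiness vector} $h_i$ is given by $h_i(a)=t_i(a,M(a))$.
Strong stability is a linear condition on this vector.

\begin{lemma}\label{le:linear}
A matching $M$ is strongly stable in layer $i$ if and only if $h_i(a)+h_i(b)\ge w_i(a,b)$ for all pairs $\{a,b\}$ of agents.
\end{lemma}

\begin{proof}
For pairs in $M$, equality holds.
A pair outside $M$ blocks if and only if $t_i(a,b)-h_i(a)$ and $t_i(b,a)-h_i(b)$ are both nonnegative and not both zero.
Both numbers lie in $\{-1,0,1\}$, so this happens exactly when their sum is positive.
\end{proof}

These are the core constraints of the matching game with weights $w_i$~\cite{SS,BKP}.
We use complementary slackness to split the agents into groups such that one bit per layer determines the happiness of a whole group.
With two layers, a group has only two bits.

\begin{theorem}\label{th:strong}
For $\ell\le2$ and arbitrary approvals, \textsc{All-Layers Strong Stability} is solvable in polynomial time.
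\end{theorem}

\begin{proof}
We may assume $\ell=2$, since a single layer can be duplicated.
By Lemma~\ref{le:linear}, adding an agent that is involved in no approval does not change the answer, and pairing up unmatched agents preserves stability.
So we assume that $n$ is even and look for a perfect matching.

For $i\in[2]$, consider the linear program
\[
\text{minimize }\sum_{a\in A}y(a)\quad\text{subject to}\quad y(a)+y(b)\ge w_i(a,b)\ \text{ for all pairs }\{a,b\},\qquad y\in\mathbb{R}^A .
\]
It is feasible, and summing the constraints over a perfect matching shows that it is bounded.
Let $R_i$ be the set of pairs whose constraint is tight in \emph{every} optimal solution.
We can test whether $\{a,b\}\in R_i$ in polynomial time by maximizing $y(a)+y(b)$ over the optimal solutions.
Put $R=R_1\cap R_2$.

Let $M$ be a perfect matching that is strongly stable in both layers.
By Lemma~\ref{le:linear}, $h_i$ is feasible for the $i$th program. Every feasible $y$ satisfies
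\[
\sum_{a\in A}y(a)=\sum_{\{a,b\}\in M}\bigl(y(a)+y(b)\bigr)\ge\sum_{\{a,b\}\in M}w_i(a,b)=\sum_{a\in A}h_i(a).
\]
Thus $h_i$ is optimal, and every optimal solution is tight on all pairs of $M$. It follows that
\begin{equation}\label{eq:slack}
M\subseteq R\qquad\text{and}\qquad h_i(a)+h_i(b)=w_i(a,b)\ \text{ for all }\{a,b\}\in R,\ i\in[2].
\end{equation}

Introduce variables $x_i(a)\in\{0,1\}$ for $a\in A$ and $i\in[2]$, with the constraints
\begin{align}
x_i(a)+x_i(b)&\ge w_i(a,b)&&\text{for all pairs }\{a,b\},\label{eq:cover}\\
x_i(a)+x_i(b)&= w_i(a,b)&&\text{for all }\{a,b\}\in R.\label{eq:tight}
\end{align}
Choose a root $r_K$ in every connected component $K$ of the graph $(A,R)$.
A value $(s_1,s_2)\in\{0,1\}^2$ for $(x_1(r_K),x_2(r_K))$ extends in at most one way to a $0/1$ solution of~\eqref{eq:tight} on $K$.
Call $(s_1,s_2)$ \emph{realizable} for $K$ if this extension exists and $K$ has a perfect matching consisting of pairs $\{a,b\}\in R$ with
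\[
t_i(a,b)=x_i(a)\quad\text{and}\quad t_i(b,a)=x_i(b)\qquad\text{for both }i\in[2].
\]
This is tested by propagating along a spanning tree of $K$, checking~\eqref{eq:tight}, and computing a maximum matching.
For every $K$, add the constraint that $(x_1(r_K),x_2(r_K))$ is realizable.
Every constraint involves two Boolean variables, so the system can be solved in polynomial time.
We claim that a stable matching exists if and only if the system has a solution.

$(\Rightarrow)$
Given a stable perfect matching $M$, set $x_i=h_i$.
Lemma~\ref{le:linear} gives~\eqref{eq:cover}, and~\eqref{eq:slack} gives~\eqref{eq:tight}.
Since $M\subseteq R$, it restricts to a perfect matching of every component $K$.
This matching shows that $(x_1(r_K),x_2(r_K))$ is realizable.

$(\Leftarrow)$
By~\eqref{eq:tight}, a solution agrees on every component with the extension of its values at the root.
The union of the matchings that witness realizability therefore has the happiness vectors $x_1$ and $x_2$.
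By~\eqref{eq:cover} and Lemma~\ref{le:linear}, it is strongly stable in both layers.
\end{proof}

\paragraph{Global Stability.}
Applying Theorem~\ref{th:strong} to every set of $\alpha$ layers gives the following.

\begin{corollary}\label{co:strong}
For $\alpha\le2$ and arbitrary approvals, \textsc{Global Strong Stability} is solvable in polynomial time, even if $\ell$ is part of the input.
\end{corollary}

\section{Super Stability}\label{se:super}

Let $D(a,b)$ be the set of layers in which $a$ does \emph{not} approve $b$.
In particular, $D(a,\square)$ contains all layers.
For a matching $M$, let $U(a)=D(a,M(a))$ be the set of layers in which $a$ is unhappy.
Under super stability, the layers in which a pair $\{a,b\}\notin M$ does not block form the set
\begin{equation}\label{eq:N}
N(a,b)=\bigl(D(a,b)\setminus U(a)\bigr)\cup\bigl(D(b,a)\setminus U(b)\bigr).
\end{equation}
Pair stability requires $|N(a,b)|\ge\alpha$.
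Individual stability requires that one of the two sets in the union has size at least $\alpha$.
Both imply
\begin{equation}\label{eq:int}
|U(a)\cap U(b)|\le\ell-\alpha\qquad\text{for all }\{a,b\}\notin M.
\end{equation}
We often use the following special case of~\eqref{eq:N}.
If $a$ and $b$ each approve the other in exactly the layers of a possibly empty set $W$, then they block in exactly the layers $W\cup(U(a)\cap U(b))$.

\paragraph{Individual Stability.}
Like Bentert et al.~\cite[Theorem~6]{BBHK}, we first collect pairs that every solution must contain and then bound the number of remaining agents.

\begin{proposition}\label{pr:individual}
For $\alpha>\ell/2$ and arbitrary approvals, \textsc{Individual Super Stability} is solvable in $O(\ell n^2)$ time.
\end{proposition}

\begin{proof}
Let $F$ be the set of pairs $\{a,b\}$ with $|D(a,b)|<\alpha$ and $|D(b,a)|<\alpha$.
Every solution $M$ contains $F$.
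Call an agent $a$ \emph{poor} if $|U(a)|>\ell-\alpha$.
A poor agent is happy in fewer than $\alpha$ layers, so any two poor agents are partners in $M$.
Unmatched agents are poor, and a pair of $M$ without a poor agent lies in $F$ because $\ell-\alpha<\alpha$.
Hence $F$ covers all but at most two agents.
It remains to test the at most two matchings that contain $F$.
\end{proof}

\paragraph{Pair Stability.}
From now on, \emph{stable} means $\alpha$-pair super stable.
Call a pair $\{a,b\}$ \emph{forced} if $|D(a,b)\cup D(b,a)|<\alpha$.
By~\eqref{eq:N}, a stable matching contains all forced pairs.
An agent that lies in no forced pair is \emph{residual}.
If there are $k$ residual agents, then exhaustive search solves the instance in $2^{O(k\log k)}(n\ell)^{O(1)}$ time.

Two of our constructions use the graph $\Theta$ that consists of three paths $(p,u_i,v_i,q)$, $i\in\Z_3$, with common ends $p$ and $q$.
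It is bipartite, with $p$ and $q$ on different sides.
It has exactly three perfect matchings, namely
\[
M_i=\bigl\{\{p,u_i\},\{v_i,q\}\bigr\}\cup\bigl\{\{u_j,v_j\}\mid j\ne i\bigr\},\qquad i\in\Z_3 .
\]
We specify the approvals on the $i$th path by the sequence
\begin{equation}\label{eq:seq}
\bigl(D(p,u_i),\ D(u_i,p),\ D(u_i,v_i),\ D(v_i,u_i),\ D(v_i,q),\ D(q,v_i)\bigr).
\end{equation}
Call such a specification \emph{separated} if consecutive sets in each sequence are disjoint, the three sets $D(p,u_i)$ are pairwise disjoint, and so are the three sets $D(q,v_i)$.
In that case, \eqref{eq:N} shows that under $M_i$ every edge $\{a,b\}\notin M_i$ of $\Theta$ satisfies
\begin{equation}\label{eq:sep}
|N(a,b)|=|D(a,b)|+|D(b,a)| .
\end{equation}

\begin{theorem}\label{th:pair-fixed}
For $\alpha>2\ell/3$ and arbitrary approvals, \PSS{} is solvable in $2^{2^{O(\ell)}}n^{O(1)}$ time.
For all fixed $\alpha$ and $\ell$ with $2\le\alpha\le2\ell/3$, it is NP-hard for bipartite asymmetric approvals.
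\end{theorem}

The remaining case $\alpha=1<\ell$ is NP-hard by~\cite[Theorem~5]{BBHK}.

\begin{proof}
\emph{The algorithm.}
Let $M$ be stable, and again call $a$ poor if $|U(a)|>\ell-\alpha$.
By~\eqref{eq:int}, two poor agents that are unhappy in the same layers are partners.
So there are at most $2^{\ell+1}$ poor agents.
An unmatched agent is poor.
If $\{a,b\}\in M$ is not forced, then $|U(a)\cup U(b)|\ge\alpha>2(\ell-\alpha)$, so $a$ or $b$ is poor.
Hence a yes-instance has at most $2^{\ell+2}$ residual agents.
We reject if there are more and search exhaustively otherwise.

\medskip
\emph{Hardness.}
We first treat $\ell=3$ and $\alpha=2$, with layer set $\Z_3$.
We reduce from 3-\textsc{Coloring}. Let $H$ be a graph on $[\nu]$.
For every vertex $x$, take a copy of $\Theta$ with ends $p_x$ and $q_x$, and let the sequence~\eqref{eq:seq} be
\[
\bigl(\{i\},\{i+1\},\{i+2\},\{i\},\{i+1\},\{i\}\bigr).
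\]
This specification is separated.
For every edge $\{x,y\}$ of $H$ with $x<y$, agents $p_x$ and $q_y$ approve each other in layer $0$, and $p_y$ and $q_x$ approve each other in layer $1$.
There are no other approvals, so approvals are bipartite.
As in~\cite[Theorem~5]{BBHK}, we add two agents $z,z'$ that are involved in no approval.

$(\Rightarrow)$
Given a proper coloring with colors from $\Z_3$, use $M_i$ in the copy of every vertex of color $i$, and match $z$ to $z'$.
Every agent other than $z$ and $z'$ is unhappy in exactly one layer.
So a pair without approvals blocks in at most one layer.
By~\eqref{eq:sep}, the same holds for the unused edges of the copies.
Finally, let $x$ and $y$ be adjacent, with colors $i\ne j$.
Then $U(p_x)\cap U(q_y)=\{i\}\cap\{j\}=\emptyset$, so $\{p_x,q_y\}$ blocks only in the layer in which it is approved.

$(\Leftarrow)$
In a stable matching, \eqref{eq:int} implies that $z$ and $z'$ are partners and that every other agent is unhappy in at most one layer.
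So every other agent is matched along an edge of its copy, and every copy uses some $M_i$.
Suppose that the copies of two adjacent vertices use the same $M_i$.
One of the two pairs joining them is approved in a layer $t\ne i$, and this pair blocks in layers $t$ and $i$.
This contradicts stability, so we obtain a proper coloring.

For general $2\le\alpha\le2\ell/3$, repeat the three layers $\lceil\alpha/2\rceil$, $\lceil\alpha/2\rceil$, and $\lfloor\alpha/2\rfloor$ times.
This uses $\lceil3\alpha/2\rceil\le\ell$ layers.
The other layers are empty, and every pair outside the matching blocks in them.
Any two original layers have at least $\alpha$ copies in total, and any single one has fewer than $\alpha$.
So the stable matchings are unchanged.
\end{proof}

\section{Many Layers Lead to Irrational Thresholds}

We now prove Theorem~\ref{th:threshold}. Throughout, $c=\alpha/\ell$.
The two thresholds enter through the identities
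\begin{equation}\label{eq:roots}
c^2-(1-c)=(c-\rs)(c+\rs+1),\qquad
\bigl(c-\tfrac13\bigr)^2-(1-c)=(c-\ra)\bigl(c+\ra+\tfrac13\bigr).
\end{equation}

\paragraph{Above the Thresholds.}
Condition~\eqref{eq:int} limits the number of agents that are unhappy in many layers.
The following is the second-moment argument behind Corr\'adi's lemma and the Johnson bound (see~\cite{Jukna}).

\begin{lemma}\label{le:count}
Let $\theta,\varepsilon>0$ with $\theta^2-(1-c)\ge\varepsilon$.
In a stable matching, at most $2/\varepsilon$ agents $a$ satisfy $|U(a)|\ge\theta\ell$.
\end{lemma}

\begin{proof}
Choose at least half of these agents such that no two chosen agents are partners.
Let $k$ be their number, and let $d_t$ of them be unhappy in layer $t$.
By the Cauchy--Schwarz inequality and~\eqref{eq:int},
\[
(k\theta\ell)^2\le\Bigl(\sum_t d_t\Bigr)^2\le\ell\sum_t d_t^2\le\ell\bigl(k\ell+k^2(1-c)\ell\bigr).
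\]
Hence $k\le1/\varepsilon$.
\end{proof}

For symmetric approvals, this bounds the number of residual agents.
For arbitrary approvals, we show instead that almost every agent has at most two possible partners.

\begin{proposition}\label{pr:above}
Let $\varepsilon>0$.
\PSS{} is solvable in $(1/\varepsilon)^{O(1/\varepsilon)}(n\ell)^{O(1)}$ time for symmetric approvals with $\alpha\ge(\rs+\varepsilon)\ell$, and in $n^{O(1/\varepsilon)}\ell^{O(1)}$ time for arbitrary approvals with $\alpha\ge(\ra+\varepsilon)\ell$.
\end{proposition}

\begin{proof}
If approvals are symmetric, then a residual agent $a$ has $|D(a,b)|\ge\alpha$ for all $b$, and hence $|U(a)|\ge c\ell$ in every matching.
By~\eqref{eq:roots} and Lemma~\ref{le:count} with $\theta=c$, a yes-instance has at most $2/\varepsilon$ residual agents.
Exhaustive search gives the first claim.

For arbitrary approvals, put $\theta=c-1/3$.
Call a pair $\{a,b\}$ \emph{light} if $|D(a,b)|<\theta\ell$ and $|D(b,a)|<\theta\ell$.
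Call $b$ a \emph{candidate} of $a$ if $\{a,b\}$ is light and
\[
|D(a,b')\setminus D(a,b)|>\ell/3\qquad\text{for every light pair }\{a,b'\}\text{ with }b'\ne b .
\]
Every agent $a$ has at most two candidates.
Indeed, three candidates $b_0,b_1,b_2$ would give three pairwise disjoint sets $D(a,b_i)\setminus D(a,b_{i+1})$, $i\in\Z_3$, each with more than $\ell/3$ layers.

Let $M$ be stable and let $\{a,b\}\in M$ be light.
For every other light pair $\{a,b'\}$, equation~\eqref{eq:N} gives
\[
c\ell\le|N(a,b')|\le|D(a,b')\setminus D(a,b)|+|D(b',a)|<|D(a,b')\setminus D(a,b)|+\theta\ell .
\]
So $b$ is a candidate of $a$, and likewise $a$ is a candidate of $b$.

By~\eqref{eq:roots} and Lemma~\ref{le:count}, at most $2/\varepsilon$ agents have $|U(a)|\ge\theta\ell$.
They include all unmatched agents and at least one agent of every pair of $M$ that is not light.
We guess these agents together with their partners (or $\square$), which gives $n^{O(1/\varepsilon)}$ guesses.
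Every agent not covered by the guess is restricted to its candidates.
Now every variable $M(a)$ has at most two possible values.
For every pair $\{a,b\}$, we require that $M(a)=b$ if and only if $M(b)=a$, and that $|N(a,b)|\ge\alpha$ if $M(a)\ne b$.
These constraints involve only $M(a)$ and $M(b)$, so we obtain an instance of 2-\textsc{Sat}.
Each of its solutions is a stable matching, and each stable matching is a solution for some guess.
\end{proof}

\paragraph{Below the Thresholds.}
We again reduce from 3-\textsc{Coloring}, using a gadget with three states for every vertex.
Agents are now unhappy in more than $\ell-\alpha$ layers, so identical copies of a gadget in the same state would violate~\eqref{eq:int}.
We therefore distribute the layers of different copies almost independently.

We first list what the gadget has to provide.
Consider an instance with at least five agents and a finite layer set $\Omega$, and let $\mu$ be the uniform probability measure on $\Omega$.
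Suppose that all approvals lie on the edges of a bipartite graph $\Gamma$ on the agents.
Two agents $p,q$ on different sides of $\Gamma$ are designated as \emph{ports}.
Three perfect matchings $M_i$, $i\in\Z_3$, of $\Gamma$ are designated as \emph{states}.
Write $U_i(a)=D(a,M_i(a))$.
For a rational $c\in(0,1)$, we call this a \emph{$c$-template} if the following hold.
\begin{enumerate}
\item[(T1)] Under every state, all pairs outside it satisfy $\mu(N(a,b))>c$.
Under every other perfect matching of $\Gamma$, some pair outside it satisfies $\mu(N(a,b))<c$.
\item[(T2)] If $a$ and $b$ are adjacent in $\Gamma$, then $\mu(D(a,b))^2<1-c$.
If moreover $a$ is not a port, then $\mu(D(a,b))>1-c+0.12$.
\item[(T3)] All sets $U_i(p)$ and $U_i(q)$ have the same measure $\sigma$.
There are pairwise disjoint sets $P_0,P_1,P_2\subseteq\Omega$ and pairwise disjoint sets $Q_0,Q_1,Q_2\subseteq\Omega$, all of measure at least $0.3$, and an integer $\kappa$ with the following properties.
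For all $i,j$, each of the six \emph{cells} $P_r\times Q_s$ with $r\ne s$ is contained in or disjoint from $U_i(p)\times U_j(q)$.
The number of cells disjoint from this set is $\kappa$ if $i=j$ and $\kappa-1$ if $i\ne j$. Finally,
\[
w:=\frac{1-c-\sigma^2}{\kappa-1/2}\le0.02 .
\]
\end{enumerate}
Note that $w$ is rational, and positive by (T2).
The next lemma supplies the almost independent copies.
It is a standard greedy construction in the style of the Gilbert--Varshamov bound.

\begin{lemma}\label{le:maps}
Fix a finite set $\Omega$, a rational $\eta>0$, and a positive integer $d$.
Given $\nu\ge2$, one can compute in $\nu^{O(1)}$ time a positive multiple $\ell=O(\log\nu)$ of $d$ and maps $f_1,\dots,f_\nu\colon[\ell]\to\Omega$ such that, for all $x\ne y$ and all $E\subseteq\Omega^2$,
\[
\left|\frac{|\{t\in[\ell]\mid(f_x(t),f_y(t))\in E\}|}{\ell}-\frac{|E|}{|\Omega|^2}\right|\le\eta .
\]
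\end{lemma}

\begin{proof}
Put $\delta=\eta/(2|\Omega|^2)$, and choose a multiple $\ell=O(\log\nu)$ of $d$ with $2\nu|\Omega|^2e^{-2\delta^2\ell}<1$.
We select the maps one by one and maintain two properties.
Each map takes each value with a frequency within $\delta$ of $|\Omega|^{-1}$.
Any two maps take each pair of values with a frequency within $2\delta$ of $|\Omega|^{-2}$.
The second property implies the claim.

If the next map is uniformly random, then there are at most $\nu|\Omega|^2$ new frequencies to control.
Their expectations are $|\Omega|^{-1}$ for single values and, by the first property, within $\delta$ of $|\Omega|^{-2}$ for pairs.
By Hoeffding's inequality, each of them deviates from its expectation by more than $\delta$ with probability at most $2e^{-2\delta^2\ell}$.
So a suitable next map exists, and we find it by trying all $|\Omega|^\ell=\nu^{O(1)}$ maps.
\end{proof}

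\begin{lemma}\label{le:reduction}
Fix a $c$-template and a rational $c'\in(0,c]$.
There is a polynomial-time reduction from 3-\textsc{Coloring} on $\nu$ vertices to \PSS{} with $O(\nu)$ agents, $O(\log\nu)$ layers, $\alpha/\ell=c'$, and bipartite approvals.
The approvals are symmetric if those of the template are.
\end{lemma}

\begin{proof}
Fix a rational $\eta>0$ that is smaller than $w/2$ and smaller than the gap in each of the finitely many strict inequalities in (T1) and (T2).
Given a graph $H$ on $[\nu]$ with $\nu\ge2$, apply Lemma~\ref{le:maps}, with $d$ chosen such that $c\ell$, $c\ell/c'$, and $w\ell$ are integers.
We build an instance with $\ell$ layers and $\alpha=c\ell$.
Appending $c\ell/c'-\ell$ empty layers afterwards changes no set $N(a,b)$ and gives the ratio $c'$.

For every vertex $x$, take a copy $a_x$ of every agent $a$ of the template, and set
\[
D(a_x,b_x)=f_x^{-1}\bigl(D(a,b)\bigr).
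\]
For every edge $\{x,y\}$ of $H$ with $x<y$ and every cell $P_r\times Q_s$, choose $w\ell$ layers $t$ with $(f_x(t),f_y(t))\in P_r\times Q_s$.
This is possible because $0.09-\eta\ge w$.
The agents $p_x$ and $q_y$ approve each other in the set $W_{xy}$ of the $6w\ell$ chosen layers.
There are no other approvals.
The approvals are bipartite because $p$ and $q$ lie on different sides of $\Gamma$, and the construction preserves symmetry.

By Lemma~\ref{le:maps}, $|f_x^{-1}(X)|/\ell$ is within $\eta$ of $\mu(X)$ for every $X\subseteq\Omega$.
So the inequalities in (T1) and the lower bound in (T2) hold within every copy, with fractions of layers in place of $\mu$.
Next, let $x<y$ be adjacent, and suppose that their copies use the states $M_i$ and $M_j$.
Then $\{p_x,q_y\}$ blocks in the layers $W_{xy}\cup(U(p_x)\cap U(q_y))$.
By (T3), the fraction of these layers is within $\eta$ of
\begin{equation}\label{eq:ports}
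\sigma^2+\kappa w=1-c+\frac w2\quad\text{if }i=j,
\qquad\text{and of}\qquad
\sigma^2+(\kappa-1)w=1-c-\frac w2\quad\text{if }i\ne j.
\end{equation}
So this pair blocks in more than $\ell-\alpha$ layers if and only if $i=j$.

$(\Rightarrow)$
Given a proper coloring of $H$, use $M_i$ in the copy of every vertex of color $i$.
Pairs within a copy respect stability by (T1), and the pairs $\{p_x,q_y\}$ with approvals respect it by~\eqref{eq:ports}.
Every other pair $\{a_x,b_y\}$ has $x\ne y$ and no approvals, so it blocks exactly in $U(a_x)\cap U(b_y)$.
If $x$ and $y$ have the colors $i$ and $j$, then the fraction of these layers is at most $\mu(U_i(a))\,\mu(U_j(b))+\eta$.
By (T2) and the choice of $\eta$, this is less than $1-c$.

$(\Leftarrow)$
Let $M$ be stable, and suppose that some agent $a$ is not matched along an edge of its copy of $\Gamma$.
Then $a$ is happy in at most $6w\ell\le0.12\,\ell$ layers.
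There are at least three agents that are not ports, so we can choose one of them, $b$, outside $\{a,M(a)\}$.
Either $b$ is matched along an edge of its copy, or it is unhappy in all layers.
In both cases, (T2) gives $|U(b)|>(1-c+0.12)\ell$.
Hence $|U(a)\cap U(b)|>\ell-\alpha$, contradicting~\eqref{eq:int}.
So $M$ induces a perfect matching of $\Gamma$ in every copy, and by (T1) each of these is a state.
By~\eqref{eq:ports}, adjacent vertices have different states.
\end{proof}

It remains to construct templates with $c$ arbitrarily close to the thresholds.

\begin{lemma}\label{le:sym}
For every rational $c\in(0.6,\rs)$, there is a $c$-template with symmetric approvals.
\end{lemma}

\begin{proof}
Choose a rational $c_0\in(c,\rs)$.
Let $\Omega$ contain disjoint sets $Z_r$, $r\in\Z_3$, of measure $c_0/2$ each, and let $Z$ be their union.
Let $\Gamma$ be the complete bipartite graph with sides $\{a_j\mid j\in\Z_3\}$ and $\{b_k\mid k\in\Z_3\}$.
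Give the edge $\{a_j,b_k\}$ the \emph{label} $j-k$ and set
\[
D(a_j,b_k)=D(b_k,a_j)=Z\setminus Z_{j-k}.
\]
The ports are $p=a_0$ and $q=b_0$, and the states are $M_i=\{\{a_j,b_k\}\mid j+k=i\}$.

(T1)
The three edges of $M_i$ have distinct labels.
So two agents on the same side block exactly on one set $Z_r$, which has measure $c_0/2<1/3<1-c$.
Now consider an edge $\{a_j,b_k\}\notin M_i$.
Its label is $j-k$, and the edges of $M_i$ at its ends have the labels $2j-i$ and $i-2k$.
These three labels sum to zero, so they are all equal or all distinct.
The first two differ because $j+k\ne i$.
Hence $U_i(a_j)\cap U_i(b_k)=Z_{j-k}$, and $N(a_j,b_k)=Z\setminus Z_{j-k}$ has measure $c_0>c$.
Each of the other three perfect matchings of $\Gamma$ consists of the three edges with a common label.
Under such a matching, $\mu(N(a_0,a_1))=1-c_0<c$.

(T2)
All sets on edges have measure $c_0$.
We have $c_0^2<1-c_0<1-c$ by~\eqref{eq:roots}, and $c_0>0.6>1-c+0.12$.

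(T3)
Put $P_r=Z_{-r}$ and $Q_s=Z_s$.
Then $U_i(p)=Z\setminus P_i$ and $U_j(q)=Z\setminus Q_j$, so $\sigma=c_0$.
A cell $P_r\times Q_s$ lies in $U_i(p)\times U_j(q)$ if $r\ne i$ and $s\ne j$, and is disjoint from it otherwise.
The first case applies to two cells if $i=j$ and to three cells if $i\ne j$.
So $\kappa=4$ and $w<(0.4-0.36)/3.5<0.02$.
\end{proof}

For arbitrary approvals, the proof of Proposition~\ref{pr:above} suggests the design.
An agent with three options should disapprove them on three disjoint thirds of the layers.
Each option should in turn disapprove that agent on a further fraction of about $c-1/3$.

\begin{lemma}\label{le:arb}
For every rational $c\in(0.78,\ra)$, there is a $c$-template.
\end{lemma}

\begin{proof}
Let $\Gamma=\Theta$, with the ports $p,q$ and the states $M_i$ from Section~\ref{se:super}.
We start with the fifteen layers $\Omega_0=\Z_3\times[5]$.
We write a set $X\subseteq\Omega_0$ as a triple $(X^0,X^1,X^2)$, where $X^r=\{k\mid(r,k)\in X\}$ is given as a string of digits.
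Let $X+i=\{(r+i,k)\mid(r,k)\in X\}$. Define
\begin{align*}
S_1&=(12345,\ \emptyset,\ \emptyset), & S_2&=(\emptyset,\ 2345,\ 245), & S_3&=(345,\ 1,\ 13),\\
S_4&=(\emptyset,\ 234,\ 245), & S_5&=(345,\ 15,\ 13), & S_6&=(12,\ 34,\ 5),
\end{align*}
and let the sequence~\eqref{eq:seq} of the $i$th path be $(S_1+i,\dots,S_6+i)$.
The six sets have the sizes $5,7,6,6,7,5$.
Consecutive sets are disjoint, the three shifts of $S_1$ partition $\Omega_0$, and so do those of $S_6$.
Thus the specification is separated.

We claim that
\begin{equation}\label{eq:three}
|U_i(a)\cap U_i(b)|\le3\qquad\text{for all }i\text{ and all distinct nonadjacent }a,b.
\end{equation}
By shifting, it suffices to consider $i=0$.
The agents $p,u_0,v_0,q$ are then unhappy on $S_1,S_2,S_5,S_6$, respectively.
For $j\in\{1,2\}$, the agents $u_j$ and $v_j$ are unhappy on $S_3+j$ and $S_4+j$.
For the nonadjacent pairs among the first four agents, we have $|S_1\cap S_5|=3$, $|S_1\cap S_6|=2$, and $|S_2\cap S_6|=3$.
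The sizes of the intersections between the first four and the last four agents are as follows.
\[
\begin{array}{c|cccc}
 & S_3+1 & S_3+2 & S_4+1 & S_4+2\\
 & (13,345,1) & (1,13,345) & (245,\emptyset,234) & (234,245,\emptyset)\\
\hline
S_1 & 2&1&3&3\\
S_2 & 3&3&2&3\\
S_5 & 3&2&3&3\\
S_6 & 3&3&1&2
\end{array}
\]
The remaining intersections are shifts of $S_k\cap(S_{k'}+1)$ with $k,k'\in\{3,4\}$.
The table bounds these as well, since $S_3\subseteq S_5$ and $S_4\subseteq S_2$.
This proves~\eqref{eq:three}.

The sets $S_2$ and $S_5$ can be too large for (T2), so we shrink them.
Choose a rational $c_0\in(c,\ra)$.
Since $2/5<c_0-1/3<7/15$, there are positive integers $m'<m$ with $\frac7{15}\cdot\frac{m'}m=c_0-\frac13$.
Let $\Omega=\Omega_0\times[m]$.
Replace every shift $X$ of $S_2$ or $S_5$ by $X\times[m']$, and every other set $X$ by $X\times[m]$.
The specification remains separated, and the measures along each path are now
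\[
\tfrac13,\quad c_0-\tfrac13,\quad \tfrac25,\quad \tfrac25,\quad c_0-\tfrac13,\quad \tfrac13 .
\]

(T1)
By~\eqref{eq:sep}, every edge outside a state has $\mu(N(a,b))\in\{c_0,4/5\}$.
By~\eqref{eq:three}, every nonadjacent pair has $\mu(N(a,b))\ge4/5$.
These values exceed $c$, and $\Theta$ has no other perfect matchings.

(T2)
The largest measure is $c_0-1/3$, and $(c_0-1/3)^2<1-c_0<1-c$ by~\eqref{eq:roots}.
The sets of the agents $u_i$ and $v_i$ have measure at least $2/5>1-c+0.12$.

(T3)
Put $P_i=U_i(p)$ and $Q_i=U_i(q)$, so that $\sigma=1/3$.
The set $P_i\times Q_j$ is disjoint from all six cells if $i=j$, and it equals one of them if $i\ne j$.
So $\kappa=6$ and $w<(0.22-1/9)/5.5<0.02$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
Part (a) follows from Proposition~\ref{pr:above}.
For part (b), let $c<\rho$.
Lemma~\ref{le:sym} or Lemma~\ref{le:arb} provides a template for some rational in $[c,\rho)$.
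Lemma~\ref{le:reduction} then gives NP-hardness for the ratio $c$.
The reduction produces $O(\nu)$ agents and $O(\log\nu)$ layers.
An algorithm with running time $2^{2^{o(\ell)}}n^{O(1)}$ would therefore solve 3-\textsc{Coloring} in $2^{o(\nu)}$ time, which is impossible under ETH~\cite{IPZ}.
\end{proof}

\section{Conclusion}

Together with the results of Bentert et al., our results determine the complexity of all eleven stability notions for all fixed $\alpha$ and $\ell$, for symmetric and for arbitrary approvals.
For pair super stability with unboundedly many layers, they determine it for every fixed ratio $\alpha/\ell$.
No boundary case remains, because both thresholds are irrational.

Some questions stay open.
At distance $\varepsilon$ above the threshold, our algorithm is FPT with respect to $1/\varepsilon$ for symmetric approvals, but takes $n^{O(1/\varepsilon)}\ell^{O(1)}$ time for arbitrary approvals.
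We do not know whether this difference is necessary.
Lemma~\ref{le:linear} uses that every agent has only two indifference classes per layer, and it would be interesting to know whether strong stability in two layers remains tractable with three.
Finally, we have not addressed the questions of Bentert et al.\ on uniform approvals and on instances with few changing agents or few non-mutual approvals.

\end{document}
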